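\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\TM}{\mathcal{M}}

\begin{document}

\title{Optimal Penal Codes Can Be Uncomputable:\\
Undecidability of Pure Subgame-Perfect Equilibria in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the set of subgame-perfect equilibrium (SPE) payoffs of a discounted repeated game cannot be computed in general, even when nobody randomizes. The stage-games are finite and have rational payoffs, monitoring is perfect, and there is no public correlation. The discount factor is any fixed rational number in $(0,1)$.

With four players, it is undecidable whether a pure SPE exists. Nor can an algorithm tell the four-player games in which a pure SPE sustains cooperation from those in which permanent defection is the only SPE, pure or mixed. Hence no algorithm approximates the set of SPE payoffs in the Hausdorff metric.

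With five players, there is a single game in which a pure SPE sustains cooperation, while permanent defection is the only computable SPE. In this game, Abreu's optimal penal code gives one player an uncomputable payoff.
\end{abstract}

\section{Introduction}

Self-interested agents that meet repeatedly can cooperate without a contract, because each of them can be threatened with punishment. A designer of such agents needs to know which outcomes can be sustained in this way, and needs strategies that a machine can execute. The standard model for these questions is a finite game repeated with discounting. The standard requirement on threats is subgame perfection.

In the Prisoner's Dilemma, the answer is simple. Permanent defection is the harshest credible punishment, so permanent cooperation is sustainable exactly when a two-state automaton sustains it. In other games, the harshest punishment is costly to those who carry it out, and has to be enforced by further punishments. \citet{abreu88} showed that, in pure strategies, this regress closes after one step. It suffices to have one punishment path for each player, each path being enforced by the whole family. The harshest such family is an \emph{optimal penal code}, and it determines all pure equilibrium outcomes.

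\citet{burkov10} set out to make this theory algorithmic at a given discount factor. Their method covers the equilibrium payoffs by ever smaller hypercubes and turns the hypercubes into finite automata. Two of its three versions need no correlating device, and on Abreu's duopoly example it recovers the optimal penal code. Its guarantee concerns incentives: no player gains more than $\epsilon$ by deviating. This leaves two questions. Can one tell when the output is close to the true payoff set? Can an optimal penal code always be computed?

In this paper, we answer both questions negatively for games without public correlation, at every rational discount factor. From a Turing machine we build a four-player game in which defection is a strictly dominant action. If the machine runs forever, a pure subgame-perfect equilibrium (SPE) sustains permanent cooperation. If it halts, permanent defection is the only SPE, even in mixed strategies. A variant shows that the existence of a pure SPE is undecidable. We also give one five-player game in which rational players can cooperate, but players with computable strategies cannot.

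A repeated game has no state, and discounting makes the distant future negligible, so it may seem to have no room for a long computation. The room is in the penal code. When an incentive constraint binds, a player's continuation payoff must match, digit by digit, the payoff of its own punishment path \emph{from period zero}. The constraint therefore acts as a head that rereads that path from the beginning. We arrange for four punishment paths to read one another in this way.

Section~\ref{sec:problem} fixes the definitions and states the problems, and Section~\ref{sec:previous} reviews earlier work. Section~\ref{sec:construction} describes the construction. Section~\ref{sec:theory} states and proves the four-player results. Section~\ref{sec:example} presents the five-player game. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Problem Statement}
\label{sec:problem}

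\subsection{Repeated Game}

A \emph{stage-game} has players $1,\dots,n$, finite action sets $A_j$, and payoff functions $r_j:A\to\mathbb{Q}$, where $A=\prod_jA_j$. It is played in periods $t=0,1,\dots$, and everybody observes the realized action profiles. A \emph{strategy} assigns to each finite history a probability distribution over the player's actions. It is \emph{pure} if these distributions are all degenerate. Players randomize independently, and there is no public signal.

Throughout, the discount factor $\gamma\in(0,1)$ is a fixed rational number, and $\lambda\equiv1-\gamma$. An outcome path $\pi=(a^0,a^1,\dots)$ gives player $j$ the payoff
\[
u_j(\pi)=\lambda\sum_{t\ge0}\gamma^tr_j(a^t).
\]
When a strategy profile $\sigma$ is fixed, $u(h)$ denotes its expected payoff profile in the subgame after history $h$.

\subsection{Subgame-Perfect Equilibrium}

A strategy profile is an SPE if it induces a Nash equilibrium after every history. Let $U^\gamma$ be the set of SPE payoff profiles, and $V^\gamma\subseteq U^\gamma$ the set of pure SPE payoff profiles. The latter may be empty.

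Paths $\pi_0,\pi_1,\dots,\pi_n$ define a \emph{simple strategy profile}: follow $\pi_0$, start $\pi_j$ from its beginning whenever player $j$ alone deviates, and ignore simultaneous deviations. We use the following standard facts; see also \citet[Chapter~2]{mailath06}.

\begin{theorem}[\citealp{abreu88,aps90}]
\label{thm:standard}
The sets $U^\gamma$ and $V^\gamma$ are compact, and the following hold.
\begin{enumerate}
\item A simple strategy profile is an SPE if and only if each of its paths $(a^0,a^1,\dots)$ satisfies, for all $t$ and $j$,
\begin{equation}
\label{eq:abreu}
u_j(a^t,a^{t+1},\dots)\ \ge\ \lambda\max_{a_j\in A_j}r_j(a_j,a^t_{-j})+\gamma u_j(\pi_j).
\end{equation}
If each $\pi_j$, $j\ge1$, is a pure SPE path that is worst for player $j$, then every pure SPE path satisfies~\eqref{eq:abreu}. Such a family is an \emph{optimal penal code}.
\item Let $W_0$ be a cube containing $r(A)$. Let $W_{k+1}$ consist of the points $\lambda r(a)+\gamma w$, with $a\in A$ and $w\in W_k$, such that for all $j$,
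\[
\lambda r_j(a)+\gamma w_j\ge\lambda\max_{a'_j}r_j(a'_j,a_{-j})+\gamma\min_{w'\in W_k}w'_j .
\]
Then the sets $W_k$ are compact and decrease to $V^\gamma$.
\end{enumerate}
\end{theorem}

\subsection{Strategy Profile Automata}

A \emph{finite automaton} has finitely many states. It prescribes a mixed action profile in each state, and its next state is determined by the current state and the realized action profile. A strategy profile is \emph{computable} if an algorithm, given a history, can approximate the prescribed probabilities to any requested accuracy.

\subsection{Problem Statement}

Given a stage-game, we consider three problems.
\begin{enumerate}
\item \emph{Decision.} Is $V^\gamma$ nonempty? Does it contain a given rational point?
\item \emph{Approximation.} Find a finite set of rational points within a prescribed Hausdorff distance of $V^\gamma$, or of $U^\gamma$. Distances are taken in the maximum norm.
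\item \emph{Implementation.} Find a finite automaton, or any computable strategy profile, that is an SPE and has a given payoff profile.
\end{enumerate}

We call a stage-game a \emph{dilemma} if every player has an action $C$ and a strictly dominant action $D$, with $r(C,\dots,C)=(1,\dots,1)$ and $r(D,\dots,D)=(0,\dots,0)$. Other actions are allowed. \emph{Permanent defection} is the SPE that prescribes $D$ to everybody after every history. An SPE \emph{sustains cooperation} if its outcome is $(C,\dots,C)$ in every period.

\section{Previous Work}
\label{sec:previous}

The related work falls into three groups. The first looks for one equilibrium. \citet{littman05} find a Nash equilibrium of a two-player repeated game with average payoffs in polynomial time. \citet{borgs10} show that the three-player discounted problem is as hard as solving a bimatrix game. These results concern running time, since repeating a stage-game equilibrium is always a solution.

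The second group describes the whole payoff set at a fixed discount factor. With pure actions and public correlation, \citet{judd03} compute inner and outer approximations. In that setting, \citet{abreu14} prove that the two-player set is a polygon with at most $3|A|$ vertices. Without public correlation, \citet{berg19} decompose pure equilibrium paths into elementary subpaths, which give a finite graph when they are finitely many. \citet{berg17} shows that the lowest pure SPE payoff can rise with the discount factor. \citet{kalai88} prove that finite automata approximate every SPE payoff if incentives are relaxed by $\epsilon$, and \citet{burkov10} construct automata of this kind. For games without public correlation, these results have two limitations:
\begin{enumerate}
\item they give no general bound on the distance between a computed set and the true one;
\item they do not say whether an exact optimal penal code has a finite description.
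\end{enumerate}

The third group proves impossibility results. \citet{nachbar96} and \citet{dargaj20} exhibit computable strategies without computable best responses. These are statements about particular strategies, and do not restrict the payoffs that computable equilibria can reach. \citet{ummels11} prove undecidability results for equilibria of games that have states and undiscounted objectives. For pure SPE of turn-based discounted games on graphs, \citet{brice23} prove hardness for the target discounted-sum problem of \citet{boker15}, and \citet[Chapter~7]{brice26} records decidability as open. Those games also have states, and thus a separate punishment payoff for each state. In a repeated game, each player has only one. We know of no earlier undecidability result for pure equilibria of repeated games.

We borrow several ideas. Comparing the tails of a digit sequence with one distinguished sequence is familiar from $\beta$-expansions \citep{parry60}. Forcing an equality by two players with opposite interests is used by \citet{ummels11}. In Section~\ref{sec:example}, storing an integer as the difference of two clocks follows \citet{alur93}.

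\section{The Construction}
\label{sec:construction}

We pass from a Turing machine to a stage-game through two intermediate objects. One is a machine that reads its own output. The other is a combinatorial version of a penal code.

\subsection{Self-Reading Machines}

A \emph{self-reading machine} has an alphabet $\{0,\dots,m-1\}$, a finite set of states $Q$, and two heads, $X$ and $Y$. Each state $q$ has an output letter $\omega(q)$, and declares each head either \emph{parked} or \emph{running}. Some states are halting. Every other state $q$ has a successor $\tau(q,\xi,\zeta)$ for each pair of letters. The initial state $q_0$ parks both heads and is not the successor of any state.

At time $t$, the machine is in state $q_t$ and writes $P_t=\omega(q_t)$. If $X$ is parked, its position is $x_t=-1$ and it reads $\xi_t=0$. Otherwise, $x_t=x_{t-1}+1$ and it reads $\xi_t=P_{x_t}$. The reading $\zeta_t$ of $Y$ is defined in the same way. Unless $q_t$ is halting, $q_{t+1}=\tau(q_t,\xi_t,\zeta_t)$.

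Thus a head cannot pause or step back. It can only start again from the beginning. At time $t$ its position is at most $t-1$.

Put $K=m^2$ and $\langle\xi,\zeta\rangle=m\xi-\zeta$. This number determines the pair $(\xi,\zeta)$, increases with $\xi$, decreases with $\zeta$, and has absolute value less than $K$. The \emph{record} of the run is the word $R$ with letters $R_t=\langle\xi_t,\zeta_t\rangle$.

\subsection{Penal Schemes}

A \emph{penal scheme} for $n$ players consists of disjoint finite directed graphs $G_1,\dots,G_n$, in which parallel edges are allowed. Player $i$ \emph{owns} the edges of $G_i$. This graph has a start vertex $s_i$ with no incoming edge. Each edge $e$ carries an integer \emph{digit} $d_j(e)$ for every player $j$, and a set of \emph{claimants} that does not include its owner.

For an infinite path $\pi=e_0e_1\cdots$, let $d_j(\pi)=d_j(e_0)d_j(e_1)\cdots$. Words are compared lexicographically and negated letter by letter. Given infinite words $Z=(Z_1,\dots,Z_n)$, the path $\pi$ is \emph{$Z$-admissible} if
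\[
d_j(e_{t+1}e_{t+2}\cdots)\ge Z_j\qquad\text{whenever $j$ is a claimant of $e_t$.}
\]
A \emph{solution} is a family of infinite paths $\pi_1,\dots,\pi_n$, with $\pi_i$ starting at $s_i$, that are all $Z$-admissible for the words $Z_i=d_i(\pi_i)$. Informally, $Z_i$ is what player $i$ gets when punished, and a claimant must be promised at least that much.

\subsection{From a Machine to a Scheme}
\label{subsec:scheme}

A self-reading machine defines a four-player scheme whose intended words are $(P,-P,R,-R)$. Each of the four graphs contains a copy of $Q$. Take a non-halting state $q$ and a pair $(\xi,\zeta)$ in which the letter of each head parked in $q$ is $0$. For each such choice there is an edge from $q$ to $q'=\tau(q,\xi,\zeta)$, which \emph{guesses} $(\xi,\zeta)$.

Below, upper signs refer to $G_1$ and $G_3$, and lower signs to $G_2$ and $G_4$. Unspecified digits are zero, and there are no claimants other than those named.

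\begin{itemize}
\item \emph{$G_3$ and $G_4$ read the output and write the record.} The start vertex is $q_0$. The owner's digit is $\pm\langle\xi,\zeta\rangle$. In $G_3$, player~1 carries $X$ and player~2 carries $Y$. In $G_4$ they exchange heads. If a head is parked in $q$, its carrier gets the digit $K$ and is a claimant. The carrier of a running $X$ gets $\pm\xi$, and the carrier of a running $Y$ gets $\mp\zeta$.

\item \emph{$G_1$ and $G_2$ read the record and write the output.} The start vertex is a new vertex with a single edge to $q_0$. On this edge the owner's digit is $\pm\omega(q_0)$, and players~3 and~4 are claimants. On every other edge, the owner gets $\pm\omega(q')$, player~3 gets $\langle\xi,\zeta\rangle$, and player~4 gets $-\langle\xi,\zeta\rangle$.
\end{itemize}

A path from a start vertex is \emph{faithful} if its successive guesses are the true readings $(\xi_0,\zeta_0),(\xi_1,\zeta_1),\dots$.

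\subsection{From a Scheme to a Stage-Game}
\label{subsec:game}

Take any scheme with $n\ge4$ players and digits in $[-K,K]$, where $K\ge1$.

\paragraph{Words as numbers.}
Choose $J\ge1$ such that $\theta=\gamma^J$ satisfies $2K\theta/(1-\theta)<1$. Replace each edge by a chain of $J$ edges with the same owner. The first edge of the chain keeps the digits, the others have zero digits, and only the last keeps the claimants. For a path of the new graph, let
\[
\val_j(e_0e_1\cdots)=\sum_{t\ge0}\gamma^td_j(e_t).
\]
By the choice of $\theta$, for paths starting at original vertices, these numbers are ordered exactly as the original words are. We identify such paths with the original paths. Finally, add an isolated vertex $v_C$ with a loop, called $C$. The loop has zero digits, no owner and no claimants.

\paragraph{Vertices as payoff profiles.}
The current vertex will be stored in the continuation payoff. Choose distinct points $\Phi(v)\in\mathbb{Q}^n$, one for each vertex, such that
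\[
\sum_j\Phi_j(v)=n,\qquad \Phi(v_C)=(1,\dots,1),\qquad \Phi_j(s_j)=-1,
\]
and $\Phi_j(v)>-1$ for $v\ne s_j$. Choose a rational $\rho\in(0,1]$ such that these points are at least $\rho$ apart and $\Phi_j(v)\ge-1+\rho$ for $v\ne s_j$. We use the constants
\begin{gather*}
\mu=\frac{\gamma\lambda\rho}{20n},\qquad \kappa=\frac{\lambda\mu}{4},\qquad \eta=\frac{\lambda\kappa}{K},\\
H=\frac{8n+5}{\lambda},\qquad B=H+1,\qquad \beta=\frac{\gamma\kappa}{2nB},\qquad M=\frac{B+2}{\lambda\beta}.
\end{gather*}
Then $|\eta d_j|\le\lambda\kappa$ and $|\eta\val_j|\le\kappa$. Also $n\beta<1/2$, $M\ge nB$ and $B-\lambda M<-2$.

Let $e$ be an edge from $v$ to $v'$. Put $\chi_j(e)=0$ if $j$ is a claimant of $e$, and $\chi_j(e)=1$ otherwise. Define a payoff $f_j(e)$ for following $e$, and a payoff $g_j(e)$ for deviating from it, by
\begin{align}
\lambda f_j(e)&=\Phi_j(v)-\gamma\Phi_j(v')+\eta d_j(e),\label{eq:f}\\
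\lambda g_j(e)&=\lambda f_j(e)+\gamma\bigl(\Phi_j(v')+1-2\kappa\chi_j(e)\bigr).\label{eq:g}
\end{align}
Both numbers have absolute value at most $B$. Since $v'\ne s_j$, we have $g_j(e)>f_j(e)$. Furthermore,
\begin{equation}
\label{eq:bounds}
\lambda g_j(e)\ge\Phi_j(v)+\gamma-3\kappa,\qquad g_j(e)\ge-2,\qquad \sum_jf_j(e)\le n+n\kappa .
\end{equation}
Along a path $\pi=e_0e_1\cdots$ from $v$, Equation~\eqref{eq:f} telescopes to
\begin{equation}
\label{eq:telescope}
\lambda\sum_{t\ge0}\gamma^tf_j(e_t)=\Phi_j(v)+\eta\val_j(\pi).
\end{equation}

\paragraph{The stage-game.}
The actions of every player are the edges, including $C$, and one more action $D$. The payoffs are given in Table~\ref{tab:game}. Its rows are unambiguous because $n\ge4$. The action $D$ is strictly dominant and $f_j(C)=1$, so the game is a dilemma. The second row serves only to control mixed strategies.

\begin{table}[h]
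\centering
\begin{tabular}{p{7.2cm}cc}
\hline
Actions of the players other than $j$ & $j$ plays $e$ & $j$ plays $D$\\
\hline
All play the same edge $e$ & $f_j(e)$ & $g_j(e)$\\
All but exactly one play the same edge $e$, and $j$ owns $e$ & $H$ & $H+1$\\
Anything else & & $0$\\
\hline
\end{tabular}
\caption{The payoff of player $j$. In all cases not listed, playing an edge gives $j$ the payoff $-3$ if $j$ owns that edge, and $-M$ otherwise.}
\label{tab:game}
\end{table}

An action profile is \emph{unanimous} if everybody plays the same edge. We identify a path of the graph with the corresponding sequence of unanimous profiles. A profile is \emph{idle} if every player plays $D$ or an edge of its own. In an idle profile no edge is played twice, so $D$ pays $0$ and an edge pays $-3$. In a profile that is neither unanimous nor idle, somebody gets $-M$.

\section{Theoretical Analysis}
\label{sec:theory}

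Our Turing machines are deterministic and have one tape, with cells $1,2,\dots$. They start in cell~1 of a blank tape and never move off its left end. A machine \emph{loops} if it runs forever and visits only finitely many cells.

\begin{theorem}
\label{thm:main}
Fix a rational $\gamma\in(0,1)$. From a Turing machine $\TM$, one can compute a four-player dilemma with rational payoffs whose repeated game, without public correlation, has the following properties.
\begin{enumerate}
\item If $\TM$ halts, permanent defection is the only SPE, pure or mixed.
\item If $\TM$ does not halt, a pure SPE sustains cooperation.
\item If $\TM$ loops, a finite automaton induces a pure SPE that sustains cooperation. Otherwise, permanent defection is the only SPE induced by a finite automaton.
\end{enumerate}
\end{theorem}

The proof uses five lemmas. The first two take us from Turing machines to schemes. The other three relate the solutions of any scheme with $n\ge4$ players to the equilibria of its game.

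\begin{lemma}
\label{lem:machine}
From $\TM$ one can compute a self-reading machine that halts if and only if $\TM$ halts. If $\TM$ loops, the states and readings of this machine are eventually periodic. If $\TM$ visits infinitely many cells, its output $P$ is not eventually periodic.
\end{lemma}

\begin{proof}
Write a configuration of $\TM$ on finitely many cells as a word in which the scanned cell also carries the state. Unless the last cell is scanned, each letter of the next configuration is a function of the letter in the same place and its neighbors. We add two \emph{separators}, $\#$ and $\$$, to the alphabet.

The machine works in stages. Stage $k$ begins at time $T_k$, where $T_0=0$, and $\#$ is written exactly at these times. The \emph{new head} of stage $k$ is $X$ for even $k$ and $Y$ for odd $k$. The other one is the \emph{old head}. Apart from time $0$, a head is parked only at the times $T_k$ at which it becomes new. From then until it is next parked, its position at time $t$ is $t-T_k-1$.

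The output of stage $k$ is a sequence of \emph{laps} of length $\ell_k=T_k+3$. A lap is a separator followed by a configuration on $\ell_k-1$ cells. The first lap starts with $\#$ and holds the initial configuration. Each later lap starts with $\$$ and holds the successor of the preceding configuration. The stage ends after a lap in which the last cell is scanned. Consequently,
\begin{equation}
\label{eq:growth}
T_{k+1}\ge2T_k+3 .
\end{equation}
The machine halts when it writes a letter carrying a halting state of $\TM$. We check that a finite control can do all this.

\emph{The first lap.} After $\#$ and the first cell, the machine writes blanks. It must write the last one at time $2T_k+2$, so it has to recognize the time $2T_k+1$. At this time the new head reads the $\#$ in position $T_k$. For $k=0$ this is time~$1$.

Let $k\ge1$. By~\eqref{eq:growth} for the previous stage, at time $T_k$ the old head is strictly between positions $T_{k-1}$ and $T_k$. The next $\#$ that it reads is therefore the one in position $T_k$, at time $T_k+T_{k-1}+1$. At that moment the new head is in position $T_{k-1}$. So the control waits until the old head reads $\#$, and then waits for the first strictly later time at which the new head reads $\#$. This is the time $2T_k+1$.

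\emph{The later laps.} Just before time $t$, the new head has read the positions $t-\ell_k-1$, $t-\ell_k$ and $t-\ell_k+1$, as far as they exist. The control remembers these letters. If the middle one is a cell, they determine $P_t$. If it is a separator, a lap has just ended. The machine then writes $\#$ if $P_{t-1}$ carries a state, and $\$$ otherwise.

Each stage simulates $\TM$ from the start, and by~\eqref{eq:growth} each has more cells than the preceding one. Hence the machine halts exactly when $\TM$ does. If $\TM$ loops, some stage never ends and $P$ is eventually periodic. The heads are never parked again, so their readings are eventually periodic, and then so are the states. If $\TM$ visits infinitely many cells, every stage ends. Then $P$ contains infinitely many letters $\#$, with unbounded gaps between them.
\end{proof}

A single claim bounds a guess from one side only. The next lemma shows that the four paths together bound every guess from both sides.

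\begin{lemma}
\label{lem:scheme}
If a self-reading machine halts, its scheme has no solution. Otherwise, the four faithful paths form the unique solution, and $Z=(P,-P,R,-R)$. In that case, the faithful path is the only $Z$-admissible path from $s_1$.
\end{lemma}

\begin{proof}
Suppose the run is infinite. The faithful paths give their owners the words $P,-P,R,-R$. In $G_1$ and $G_2$, after the first edge, players~3 and~4 receive exactly $R$ and $-R$. In $G_3$ and $G_4$, after a claim, the claimant $j$ receives either all of $Z_j$, or a possibly empty prefix of $Z_j$ followed by $K$. Since $K$ exceeds every letter of $Z_j$, the faithful paths form a solution. On any $Z$-admissible path from $s_1$, the two claims force the guessed record to be both at least $R$ and at most $R$. Such a path is therefore faithful.

Now let $\pi_1,\dots,\pi_4$ be any solution, with words $Z_1,\dots,Z_4$, and make no assumption about the run. We prove by induction on $t$ that the run reaches time $t$ and that edges $0,\dots,t-1$ of all four paths are faithful. This is trivial for $t=0$. If it holds for $t$, then $Z_1$ and $-Z_2$ begin with $P_0\cdots P_{t-1}$, while $Z_3$ and $-Z_4$ begin with $R_0\cdots R_{t-1}$.

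On $\pi_1$ and on $\pi_2$, the claims of players~3 and~4 force the record guessed on edges $1,\dots,t$ to be $R_0\cdots R_{t-1}$. Hence edge $t$ of these two paths is faithful.

Edge $t$ of $\pi_3$ leaves $q_t$. So $q_t$ is not halting, and the run reaches time $t+1$. Let this edge guess $(\xi,\zeta)$. If $X$ is parked, then $\xi=\xi_t=0$. Otherwise, the digits of player~1 since its last claim are $P_0,\dots,P_{x_t-1},\xi$. Because $x_t\le t-1$, the word $Z_1$ begins with $P_0\cdots P_{x_t}$. Admissibility gives $\xi\ge P_{x_t}=\xi_t$. The same argument for player~2 gives $-\zeta\ge-\zeta_t$. Hence letter $t$ of $Z_3$ satisfies $Z_3(t)\ge R_t$. On $\pi_4$ the carriers are exchanged, both inequalities on the guesses are reversed, and $Z_4(t)\ge-R_t$.

Finally, let $z$ be the digit of player~3 on edge $t+1$ of $\pi_1$. Both claims on this path have so far been met with equality. They therefore require $z\ge Z_3(t)$ and $-z\ge Z_4(t)$. Thus
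\[
R_t\le Z_3(t)\le z\le-Z_4(t)\le R_t .
\]
All these numbers are equal, so edge $t$ of $\pi_3$ and of $\pi_4$ is faithful. This completes the induction.
\end{proof}

\begin{lemma}
\label{lem:complete}
If $\pi_1,\dots,\pi_n$ is a solution of a scheme and $\pi_0=CC\cdots$, then the simple strategy profile defined by these paths is a pure SPE of its game. If the paths are eventually periodic, a finite automaton induces this SPE.
\end{lemma}

\begin{proof}
By~\eqref{eq:telescope}, $u_j(\pi_j)=-1+\eta\val_j(\pi_j)$. Let $e$ be an edge on one of the paths, and let $\pi'$ be the rest of that path. The best deviation from $e$ pays $g_j(e)$. By~\eqref{eq:g} and~\eqref{eq:telescope}, condition~\eqref{eq:abreu} becomes
\[
\eta\val_j(\pi')+2\kappa\chi_j(e)\ge\eta\val_j(\pi_j).
\]
For a claimant, this is admissibility. For any other player, it follows from $|\eta\val_j|\le\kappa$. Eventually periodic paths have finitely many distinct tails, and these can serve as the states of an automaton.
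\end{proof}

For the converse, we must consider all equilibria, including mixed ones. Let $p_j=\min\{w_j:w\in U^\gamma\}$. The action $D$ always pays at least $-2$. By~\eqref{eq:bounds} and $M\ge nB$, the payoffs of any action profile sum to at most $n+n\kappa$. Hence every $w\in U^\gamma$ satisfies
\begin{equation}
\label{eq:range}
-2\le w_j\le4n\quad\text{for all }j,\qquad\sum_jw_j\le n+n\kappa .
\end{equation}

Given an SPE, call a history \emph{idle} if only idle profiles have positive probability at it. Call it an \emph{$e$-history} if every player plays the edge $e$ with probability at least $1-\beta$. We write $he$ for the history $h$ followed by the unanimous profile $e$.

\begin{lemma}
\label{lem:paths}
Every SPE $\sigma$ of the game of a scheme has the following properties.
\begin{enumerate}
\item Every history is idle or is an $e$-history for a unique edge $e$.
\item If $h$ is an $e$-history and $e$ ends at $v'$, then $he$ is an $e'$-history for an edge $e'$ leaving $v'$.
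\item If $u_j(h)<-1+\lambda\rho/4$, then $h$ is an $e$-history for an edge $e$ leaving $s_j$.
\item If $\sigma$ is not permanent defection, then for every $j$ some history $h$ has $u_j(h)<-1+\lambda\rho/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a history $h$, every action that player $j$ uses with positive probability, followed by $\sigma$, yields $u_j(h)$. No action yields more.

(1) Suppose that $j$ uses an edge $e$ that it does not own. Let $\alpha$ be the probability that the others do not all play $e$. Then $-2\le u_j(h)\le B-\alpha\lambda M$, so $\alpha\le\beta$. Each of the others therefore plays $e$ with probability at least $1-\beta$. One of them does not own $e$ either, and the same argument for that player covers $j$. Uniqueness follows from $\beta<1/2$.

Before the other parts, we locate the continuation payoffs. Let $h$ be an $e$-history, where $e$ goes from $v$ to $v'$. The probability that somebody departs from $e$ is at most $n\beta$, and $2nB\beta=\gamma\kappa$. Considering the actions $D$ and $e$ in turn gives
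\begin{equation}
\label{eq:sandwich}
\lambda g_j(e)+\gamma p_j-\gamma\kappa\ \le\ u_j(h)\ \le\ \lambda f_j(e)+\gamma u_j(he)+\gamma\kappa .
\end{equation}
Together with~\eqref{eq:bounds} and~\eqref{eq:g}, this implies
\begin{align}
u_j(h)&\ge\Phi_j(v)+\gamma(p_j+1)-4\kappa,\label{eq:now}\\
u_j(he)&\ge\Phi_j(v')+(p_j+1)-4\kappa.\label{eq:next}
\end{align}
At an idle history, the action $D$ gives $u_j(h)\ge\gamma p_j$ instead.

Apply these bounds at the empty history of an SPE that attains $p_j$. Either $p_j\ge\gamma p_j$, or $p_j+1\ge\gamma(p_j+1)-4\kappa$. In both cases $p_j+1\ge-4\kappa/\lambda=-\mu$. Returning to an $e$-history $h$ of $\sigma$, we obtain
\begin{equation}
\label{eq:lower}
u_j(h)\ge\Phi_j(v)-\mu,\qquad u_j(he)\ge\Phi_j(v')-2\mu\qquad\text{for all }j.
\end{equation}
The coordinates of each point $\Phi(\cdot)$ sum to $n$, so~\eqref{eq:range} turns these lower bounds into
\begin{equation}
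\label{eq:near}
\|u(h)-\Phi(v)\|\le3n\mu,\qquad\|u(he)-\Phi(v')\|\le3n\mu .
\end{equation}

(2) If $he$ were idle, the coordinates of $u(he)$ would sum to at most $\gamma(n+n\kappa)$. By~\eqref{eq:lower} they sum to at least $n-2n\mu$, which is larger because $\lambda>3\mu$. So $he$ is an $e'$-history, with $e'$ leaving some vertex $v''$. By~\eqref{eq:near} at $h$ and at $he$, we have $\|\Phi(v'')-\Phi(v')\|\le6n\mu<\rho$. Hence $v''=v'$.

(3) At an idle history, $u_j(h)+1\ge\gamma p_j+1\ge\lambda-\mu>\lambda\rho/4$. So $h$ is an $e$-history, with $e$ leaving some vertex $v$. By~\eqref{eq:lower}, $\Phi_j(v)+1<\lambda\rho/4+\mu<\rho$. Hence $v=s_j$.

(4) If every history is idle, each player can secure $0$ by always playing $D$, and no stage payoff that occurs is positive. An edge would pay $-3$, so $\sigma$ is permanent defection. Otherwise there is an $e$-history $h$. Let $p'_j$ be the infimum of $u_j(h')$ over all histories $h'$. The derivation of~\eqref{eq:now} is valid with $p'_j$ in place of $p_j$. With~\eqref{eq:near}, it gives $\gamma(p'_j+1)\le3n\mu+4\kappa\le4n\mu$. Thus $p'_j+1\le\lambda\rho/5$.
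\end{proof}

By part~2, an $e_0$-history $h$ determines an infinite path $e_0e_1\cdots$ such that $he_0\cdots e_{t-1}$ is an $e_t$-history for every $t$. We call it the \emph{main line} of $\sigma$ at $h$. It is eventually periodic if a finite automaton induces $\sigma$, and it is computable if $\sigma$ is computable.

The estimates so far are approximate, whereas admissibility involves arbitrarily distant digits. The next lemma obtains exact inequalities. Its point is that randomization can only help the owner of a path and can only hurt the other players.

\begin{lemma}
\label{lem:sound}
Suppose the game of a scheme has an SPE $\sigma$ other than permanent defection. Then the scheme has a solution $\pi_1,\dots,\pi_n$, with words $Z$, such that for every $j$:
\begin{enumerate}
\item $p_j=-1+\eta\val_j(\pi_j)$, and a pure SPE attains this payoff;
\item some main line of $\sigma$ is a $Z$-admissible path from $s_j$.
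\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be an $e$-history of an arbitrary SPE, where $e$ goes from $v$ to $v'$. Put $c_j=\lambda f_j(e)+\gamma u_j(he)$. This is what $j$ gets from playing $e$ when all the others play $e$.

Suppose $j$ does not own $e$. If another player departs from $e$, then playing $e$ yields at most $B-\lambda M<-2$, whereas playing $D$ yields at least $-2$. On average, $e$ yields $u_j(h)\ge-2$ and is at least as good as $D$. It follows that $u_j(h)\le c_j$ and $c_j\ge\lambda g_j(e)+\gamma p_j$. If $j$ is a claimant, the second inequality and~\eqref{eq:g} give
\begin{equation}
\label{eq:exact}
u_j(he)-\Phi_j(v')\ge p_j+1 .
\end{equation}

Now suppose $j$ owns $e$ and plays it. If exactly one other player departs, $j$ gets at least $\lambda H-2=8n+3$. If several depart, $j$ gets at least $-3$. Let $S\le n\beta<1/2$ be the sum of the others' probabilities of departing. By independence, the first event has probability at least $S(1-S)$, and the second at most $S^2/2\le S(1-S)$. If $S>0$, the expected payoff of $j$ given a departure is therefore at least $4n\ge u_j(h)$. Hence $u_j(h)\ge c_j$. This also holds if $S=0$.

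Iterate these inequalities along the main line $\pi$ at $h$, on which the owner does not change. By~\eqref{eq:telescope},
\begin{equation}
\label{eq:line}
\begin{aligned}
u_j(h)&\ge\Phi_j(v)+\eta\val_j(\pi)&&\text{if $j$ owns $e$},\\
u_j(h)&\le\Phi_j(v)+\eta\val_j(\pi)&&\text{otherwise.}
\end{aligned}
\end{equation}

For each $j$, choose an SPE that attains $p_j$. By Lemma~\ref{lem:paths}(4) applied to $\sigma$, we have $p_j<-1+\lambda\rho/4$. By Lemma~\ref{lem:paths}(3), the chosen SPE has a main line $\pi_j$ at the empty history, and it starts at $s_j$. By~\eqref{eq:line}, $p_j+1\ge\eta\val_j(\pi_j)$. Let $Z_j$ be the word of player $j$ on the original path corresponding to $\pi_j$.

Consider an $e$-history $h$ of any SPE, a claimant $j$ of $e$, and the main line $\pi'$ at $he$. Since a claimant is not the owner, \eqref{eq:line} and~\eqref{eq:exact} give
\[
\eta\val_j(\pi')\ \ge\ u_j(he)-\Phi_j(v')\ \ge\ p_j+1\ \ge\ \eta\val_j(\pi_j).
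\]
Thus every main line from a start vertex, in every SPE, is $Z$-admissible. In particular, $\pi_1,\dots,\pi_n$ is a solution. By Lemma~\ref{lem:complete}, $\pi_j$ is a pure SPE path. Hence $p_j\le-1+\eta\val_j(\pi_j)$, which proves part~1. Part~2 follows from Lemma~\ref{lem:paths}(3) and~(4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the machine of Lemma~\ref{lem:machine}, its scheme, and the game of that scheme. All three steps are effective.

If $\TM$ halts, the scheme has no solution by Lemma~\ref{lem:scheme}, and Lemma~\ref{lem:sound} gives part~1. Otherwise the faithful paths form a solution, and Lemma~\ref{lem:complete} gives part~2. If $\TM$ loops, these paths are eventually periodic, so a finite automaton suffices.

Conversely, suppose a finite automaton induces an SPE other than permanent defection. By part~1, $\TM$ does not halt. By Lemmas~\ref{lem:sound} and~\ref{lem:scheme}, the faithful path from $s_1$ is a main line of this SPE. So $P$ is eventually periodic, and $\TM$ loops by Lemma~\ref{lem:machine}.
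\end{proof}

We can now answer the problems of Section~\ref{sec:problem}. Recall that a $\Pi^0_1$-complete problem is one that is many-one equivalent to the complement of the halting problem.

\begin{corollary}
\label{cor:main}
Fix a rational $\gamma\in(0,1)$, and consider four-player repeated games with rational payoffs and no public correlation.
\begin{enumerate}
\item Whether a pure SPE exists is a $\Pi^0_1$-complete problem. So is whether a given rational point belongs to $V^\gamma$.
\item No algorithm returns, for every dilemma, a finite set of rational points within Hausdorff distance $1/3$ of some set $W$ with $V^\gamma\subseteq W\subseteq U^\gamma$. For games with payoffs in $[0,1]$ and a pure stage-game equilibrium, no algorithm approximates $V^\gamma$ within a certain positive distance that depends only on $\gamma$.
\item It is undecidable whether a finite automaton induces an SPE with a given rational payoff profile, even if this profile is known to belong to $V^\gamma$.
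\end{enumerate}
\end{corollary}

\begin{proof}
(1) The sets $W_k$ of Theorem~\ref{thm:standard}, started from a rational cube, are finite unions of rational boxes and can be computed. A point outside $V^\gamma$ is outside some $W_k$. By compactness, $V^\gamma$ is empty exactly when some $W_k$ is empty. So both problems are in $\Pi^0_1$. By Theorem~\ref{thm:main}, $(1,1,1,1)\in V^\gamma$ exactly when $\TM$ does not halt.

For existence, we modify the game. Players~1 and~2 each announce a bit along with their action. The bits matter only at idle profiles. There, the payoff of player~1 is replaced by $-M$ if the bits agree, and that of player~2 is replaced by $-M$ if they differ.

Against any pure actions of the others, each player still has a reply that pays at least $-2$. Since $B-\lambda M<-2$, a pure SPE of the modified game prescribes only unanimous profiles. A unilateral deviation from such a profile is never idle. Hence, for paths of unanimous profiles, condition~\eqref{eq:abreu} is the same in the two games. If the modified game has a pure SPE, its optimal penal code thus gives an SPE of the original game other than permanent defection. Conversely, if $\TM$ does not halt, the paths of Lemma~\ref{lem:complete}, with arbitrary bits, give a pure SPE of the modified game. So the modified game has a pure SPE exactly when $\TM$ does not halt.

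(2) If $\TM$ halts, $W$ consists of the origin alone. Otherwise it contains $(1,1,1,1)$. An approximation within $1/3$ distinguishes the two cases.

For the second assertion, take $M=nB/\lambda$ instead. All payoffs are then bounded in terms of $\gamma$ alone, and Lemma~\ref{lem:complete} is unaffected. We still have $M\ge nB$ and $B-\lambda M<-2$, so a pure SPE prescribes only idle and unanimous profiles. Departures from a prescribed edge now have probability zero. The proofs of Lemmas~\ref{lem:paths} and~\ref{lem:sound} therefore apply to pure SPE, with $p_j$ the minimum over $V^\gamma$. The same two cases arise for $V^\gamma$, and it remains to rescale the payoffs into $[0,1]$.

(3) Given a Turing machine, let $\TM$ simulate it while counting the steps on the tape, and enter a trivial cycle if the simulation halts. Then $\TM$ never halts, and it loops exactly when the given machine halts. Apply parts~2 and~3 of Theorem~\ref{thm:main} to the payoff profile $(1,1,1,1)$.
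\end{proof}

\section{An Uncomputable Optimal Penal Code}
\label{sec:example}

In Theorem~\ref{thm:main}, the punishment paths are computable whenever they exist. A fifth player, whose punishment path reads the others, removes this property.

\begin{theorem}
\label{thm:five}
For every rational $\gamma\in(0,1)$, there is a five-player dilemma with rational payoffs whose repeated game, without public correlation, has the following properties.
\begin{enumerate}
\item A pure SPE sustains cooperation.
\item Permanent defection is the only computable SPE, pure or mixed.
\item The lowest SPE payoff of player~5 is the same in pure and in mixed strategies, and is not a computable real number.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the nodes of the binary tree so that the root is $1$ and the children of $\nu$ are $2\nu$ and $2\nu+1$. By \citet{kleene52}, there is a decidable subtree $\mathcal{T}$ that has infinite branches but no computable infinite branch.

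\emph{The tape.} Let $\TM$ do the following for $\nu=1,2,\dots$, keeping marks on a separate track. For each $i\in\{0,1\}$ with $2\nu+i\in\mathcal{T}$, it puts a mark $\mathsf{b}_i$ in cell $2\nu+i$. It then puts a mark $\mathsf{a}$ in cell $\nu$, erases $\mathsf{a}$, and erases the other marks. Whenever a configuration has $\mathsf{a}$ in cell $\nu$, its other marks thus show exactly the children of $\nu$ in $\mathcal{T}$.

Let $P$ be the output of the machine of Lemma~\ref{lem:machine}. There are infinitely many stages. For each $\nu$, every sufficiently late stage has a lap that starts with $\$$ and has $\mathsf{a}$ in cell $\nu$.

Take the graphs $G_1,\dots,G_4$ of this machine, with zero digits for player~5, who is never a claimant. By Lemma~\ref{lem:scheme}, the first four words of any solution are $P,-P,R,-R$.

\emph{The heads of $G_5$.} The graph $G_5$ is a nondeterministic finite control with two heads on $P$, the \emph{leader} and the \emph{follower}.

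The leader is carried by players~1 and~2 together. While it runs, an edge guesses a letter $\xi$ and gives them $\xi$ and $-\xi$. While it is parked, both get $K$ and both are claimants.

The follower is carried in the same way by players~3 and~4, except that it guesses letters of $R$. The control keeps a state of the self-reading machine. This state is $q_0$ when the follower is in position~$0$, and is updated by $\tau$ according to the guesses. If the guesses are correct, its output letter is the letter of $P$ at the follower's position.

The two opposite claims force all guesses of a running head to be correct. Conversely, correct guesses satisfy the claims, since each run of a head either lasts forever or is followed by the digit $K$. The admissible paths are therefore exactly the infinite runs of the control with true readings.

\emph{The control of $G_5$.} It works in rounds. A round starts with the follower in position~$0$ and the leader in a position $\nu\in\mathcal{T}$. Initially, the leader is parked for one step and the follower for two, so that $\nu=1$. A round has three steps.
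\begin{enumerate}
\item Wait until the leader has read $\#$ twice, and then until the follower reads $\#$.
\item Wait until the follower reads $\$$ at the same time as the leader reads a cell marked $\mathsf{a}$. Park the leader at the next time, for one step.
\item Before the follower's lap ends, choose a time at which it reads a cell marked $\mathsf{b}_i$. Give player~5 the digit $i+1$, and park the follower at the next time, for one step. If the lap ends without a choice, the path cannot continue.
\end{enumerate}
All other digits of player~5 are zero.

By~\eqref{eq:growth}, the leader's second $\#$ in step~1 is in a position at least $2\nu$. So step~1 ends with the follower at some $T_k\ge\nu$, and all laps from there on have more than $\nu$ cells. In step~2, when the follower reads $\$$, the leader thus reads cell $\nu$ of the same lap. Hence step~2 ends, and it does so in a lap that shows the children of $\nu$. If $\mathsf{b}_i$ is chosen, the follower is parked exactly $2\nu+i$ steps after the leader. The next round therefore starts at the node $2\nu+i$.

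It follows that the admissible paths from $s_5$ correspond to the infinite branches of $\mathcal{T}$. The nonzero digits of player~5 spell out the branch.

\emph{The game.} Take the game of this five-player scheme. Since $\mathcal{T}$ has an infinite branch, the scheme has a solution, and Lemma~\ref{lem:complete} gives part~1. By Lemma~\ref{lem:sound}, any SPE other than permanent defection has an admissible main line from $s_5$. If the SPE were computable, this line would give a computable branch. This proves part~2.

Finally, Lemma~\ref{lem:sound} shows that a pure SPE attains $p_5$, and that $p_5=-1+\eta\val_5(\pi_5)$ for an admissible path $\pi_5$. Two words that first differ in position $t$ have values at least $\theta^t\bigl(1-2K\theta/(1-\theta)\bigr)>0$ apart. Approximations of $p_5$ to arbitrary accuracy would thus reveal the digits of player~5 one by one, and with them a branch of $\mathcal{T}$. This proves part~3.
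\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that the finite description of pure equilibria by $n$ punishment paths cannot be made effective. With four players, one cannot decide whether the paths exist. With five, they may exist and yet be beyond every computer program.

These results do not contradict the guarantees sought by \citet{kalai88} and \citet{burkov10}. They show that relaxing incentives by $\epsilon$ is necessary. The first two versions of the hypercube method aim at $V^\gamma$ and at a set between $V^\gamma$ and $U^\gamma$. By Corollary~\ref{cor:main}, no computable rule for choosing $\epsilon$ brings their output within $1/4$ of such a set in all four-player dilemmas. By Theorem~\ref{thm:five}, there is even a single game whose payoff set no program approximates to arbitrary accuracy.

The difficulty comes from the requirement that punishments be credible. Suppose $1/\gamma$ is an integer $k$, and ask whether a rational point is a pure \emph{Nash} equilibrium payoff. Then $u_j(\pi_j)$ in~\eqref{eq:abreu} is replaced by the pure minmax payoff, a known rational number. Successive continuation payoffs obey $w'=kw-(k-1)r(a)$, so they stay in a finite grid, and the question is a search for a cycle. At $\gamma=1/2$, the Nash question is thus decidable, while its subgame-perfect version is not.

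Our results have three restrictions. First, the construction needs four punishment words, and we do not settle the pure strategy problems for two or three players. Second, it does not apply under public correlation, since lotteries fill the gaps between the values of different words. Third, it relies on incentive constraints that hold with exact equality. It therefore leaves open whether $V^\gamma$ can be approximated, with a certificate of accuracy, for almost all stage-games.

\end{document}
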